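# SWITCHING BOUNDS FOR SETPOINT CONTROL OF THERMOSTATICALLY CONTROLLED LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermostatically controlled loads (TCLs) can follow a power reference when one common setpoint is varied, but every switching wears their compressors. We determine how much switching could be saved by a controller that addresses each load separately and knows the whole reference in advance. The loads are identical, first-order and noise-free, both controllers track exactly, and both keep all temperatures within one deadband width of each other. Let $\varepsilon$ be the ratio of the deadband width to a load's total cooling range. Apart from a constant number of switchings per load, setpoint control uses at most $3+O(\varepsilon)$ times the minimum, for every reference. The factor approaches $2+O(\varepsilon)$ for references of small relative amplitude, and $1+O(\varepsilon)$ when their total variation is small compared with the minimum count. An example shows that 2 is sharp. A second shows that 3 is sharp as $\varepsilon\to0$ if the competing controller has any wider band, however slightly. With that allowance, no deterministic causal controller has a factor below 2. We also give bounds, with explicit error terms, for inexact tracking and for heterogeneous loads of equal rated power.

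## 1 INTRODUCTION

Air conditioners and refrigerators store enough heat to absorb short fluctuations in renewable generation. They provide this service by switching, which shortens compressor life. A control architecture should therefore be judged by the number of switchings it needs as well as by its tracking accuracy.

Population models of TCLs were developed by Malhamé and Chong [2], and Callaway [3] proposed steering a population through a common setpoint. Kundu, Sinitsyn, Backhaus and Hiskens [1] derived a linear model of the response of identical loads to small setpoint shifts. They designed a regulator from it and showed in simulation that it follows steps, ramps and sinusoids. A nonlinear setpoint controller was later given in [4]. All such controllers share a restriction: they can only turn on the hottest idle loads and turn off the coldest running ones.

Other architectures switch loads randomly [5, 6] or address them individually through a priority stack [7, 8]. The stack is motivated by reduced wear, and [8] derives the ramp limits that a minimum dwell time imposes on it. The work closest to ours gives necessary conditions for a reference to be trackable under switching constraints. Paccagnan, Kamgarpour and Lygeros [9] do this for probabilistic switching, and Coffman, Cammardella, Barooah and Meyn [10] do it for arbitrary coordination algorithms. Those results restrict the reference. We know of no earlier bound on the ratio between the switching count of a TCL tracking controller and the least possible count.

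In this paper we bound that ratio for the architecture of [1]. For identical noise-free loads, we derive lower bounds that hold for every controller keeping the temperatures in a moving band. We then match them, within constant factors, by upper bounds for exact setpoint tracking. No linearization is used. Examples show that the constants cannot be lowered, in the senses stated in Theorem 2, and a final section treats tracking error and heterogeneity.

Comparing with a clairvoyant optimum by means of potential functions is the method of Sleator and Tarjan [11]. Competitive analysis has been applied to the throughput of a processor with a temperature limit [12]. The related trade-off between switching counts and the rounding error of a prescribed relaxed control is studied in [13].

## 2 TRACKING AND SWITCHING

### 2.1 Model development

We use the load model of [1], with thermal capacitance $C$, thermal resistance $R$, cooling power $P$ and deadband width $\Delta$. Temperature is measured in units of $\Delta$ and time in units of $C\Delta/P$. The $N$ loads then obey

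$$\dot\theta_i=-\varepsilon(\theta_i-\theta_{amb})-m_i,\qquad \varepsilon=\frac{\Delta}{PR}, \tag{1}$$

where $m_i=1$ in the ON state and $m_i=0$ in the OFF state. The small-deadband assumptions of [1] imply $\varepsilon\ll1$. The air conditioner parameters of [8] give $\varepsilon\approx0.022$.

A *schedule* is a right-continuous function $m:[0,T]\to\{0,1\}^N$ with finitely many jumps. Its aggregate power is proportional to $n=\sum_i m_i$, and we say that it *tracks the reference* $n$. It has *width* $\beta$ if $\max_i\theta_i-\min_i\theta_i\le\beta$ at all times. Any controller that keeps the loads in a band of width $\beta$, fixed or moving, produces such a schedule.

Let $S$ be the total number of switchings in $(0,T]$, and let $V$ be the total variation of $n$. When $a$ loads turn on and $b$ turn off at one instant, we pair them into $\min(a,b)$ *exchanges*. If there are $F$ exchanges in all, then

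$$S=V+2F. \tag{2}$$

Write $y=n/N$, let $\mu$ be the mean temperature, and put $x_i=\theta_i-\mu$. The mean is determined by its initial value and the reference, so a tracking controller can influence only the deviations. These satisfy

$$\dot x_i=-\varepsilon x_i+y-m_i. \tag{3}$$

For a schedule of width $\beta$ and any set $A$ of $k$ loads,

$$\Big|\sum_{i\in A}x_i\Big|=\frac1N\Big|\sum_{i\in A,\;j\notin A}(\theta_i-\theta_j)\Big|\le\beta\,\frac{k(N-k)}{N}. \tag{4}$$

Our bounds involve three integrals of the reference,

$$M=\int_0^T\min(n,N-n)\,dt,\qquad W=\int_0^T n(1-y)\,dt,\qquad Y(t)=\int_0^t(1-y)\,ds.$$

The least and greatest values of $n$ are denoted $n_1$ and $n_2$. The ordered temperatures are $\theta_{(1)}\ge\dots\ge\theta_{(N)}$, and $x_{(k)}=\theta_{(k)}-\mu$.

### 2.2 Setpoint control

A *setpoint schedule* is a schedule whose initial temperatures differ by at most 1 and which obeys the thermostat rules for some common setpoint $u(t)$:

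- **(T1)** At every time, OFF loads have $\theta_i\le u+\frac12$ and ON loads have $\theta_i\ge u-\frac12$.
- **(T2)** A load turns on only when $\theta_i\ge u+\frac12$, and turns off only when $\theta_i\le u-\frac12$.

The setpoint may jump. A load exactly on a threshold may take either state, and our upper bounds hold however such ties are resolved.

Every setpoint schedule has width 1. Indeed, if $\theta_i-\theta_j>1$, then (T1) excludes $i$ being OFF while $j$ is ON, so the difference is nonincreasing by (1). It therefore never rises above 1. As in [1], the band occupied by the loads moves with the control.

The switchings at any one instant can be put in a convenient order. We take the exchanges first, followed by the remaining ON-switchings from hottest to coldest, or the remaining OFF-switchings from coldest to hottest. By (T1) and (T2), each unpaired switching then acts on the hottest OFF load or the coldest ON load. This gives two properties.

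- **(P1)** In an exchange, the load turned on is hotter than the load turned off by at least 1.
- **(P2)** An unpaired switching that raises the ON count from $k-1$ to $k$ occurs at a temperature of at least $\theta_{(k)}$. One that lowers it from $k$ to $k-1$ occurs at a temperature of at most $\theta_{(k)}$.

Every reference can be tracked causally by a setpoint schedule, provided it starts at the initial ON count and the initial temperatures differ by less than 1. Let $h$ be the temperature of the hottest OFF load and $l$ that of the coldest ON load. We maintain $h-l\le1$ as follows.

Between steps of the reference, set $u=(h+l)/2$, or use whichever of $h,l$ is defined. At an upward step of size $j$, place $u+\frac12$ at the $j$-th hottest OFF load and turn on the $j$ hottest. Rule (T1) is preserved because $l\ge h-1\ge u-\frac12$. Downward steps are symmetric.

Whenever $h-l=1$, including at the instant of a step, the extreme loads lie on the two thresholds, and we exchange as many such pairs as possible. Exchanges cannot accumulate in finite time, by (11) below. This law needs the threshold temperatures, which must be measured or computed from (1).

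## 3 LOWER BOUNDS FOR EVERY CONTROLLER

Consider any schedule of width $\beta$, with $S^*$ switchings. By (2), $S^*\ge V$. Further switchings are forced because ON and OFF loads drift apart.

Put $K=\sum_i m_ix_i$. By (4), $|K|\le\beta n(1-y)$, which is at most both $\beta\min(n,N-n)$ and $\beta N/4$. Between switchings, $\dot K=-\varepsilon K-n(1-y)$. Let $J$ be the sum of the jumps of $K$, that is, the sum of $x_i$ over all ON-switchings minus its sum over all OFF-switchings. Integrating, as in the classical virial argument, gives

$$|J-W|\le\varepsilon\beta W+\tfrac12\beta N. \tag{5}$$

Next we enclose the loads in a band that moves no faster than they do. Since $x_{(1)}\ge0\ge x_{(N)}$, equation (3) shows that $x_{(1)}+Y$ has derivative at most 1 almost everywhere, and that $x_{(N)}+Y$ is nondecreasing. Define

$$v(t)=\max_{s\le t}\big(x_{(1)}(s)+Y(s)\big)-Y(t)-\tfrac12\beta .$$

Clearly $v\ge x_{(1)}-\beta/2$. For $s\le t$,

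$$x_{(1)}(s)+Y(s)\le x_{(N)}(s)+Y(s)+\beta\le x_{(N)}(t)+Y(t)+\beta,$$

so $v\le x_{(N)}+\beta/2$. The running maximum has derivative in $[0,1]$. Hence

$$|x_i-v|\le\tfrac12\beta,\qquad |v|\le\tfrac12\beta,\qquad p:=\dot v+1-y\in[0,1]. \tag{6}$$

Now put

$$Z_1=\sum_{i\ \mathrm{ON}}(v-x_i),\qquad Z_0=\sum_{i\ \mathrm{OFF}}(x_i-v).$$

Almost everywhere between switchings,

$$\dot Z_1=np+\varepsilon K,\qquad \dot Z_0=(N-n)(1-p)+\varepsilon K.$$

A switching changes each of $Z_0$ and $Z_1$ by at most $\beta/2$. Both $|Z_1|$ and $|Z_0+Z_1|$ are at most $\beta N/2$.

Whatever the value of $p$, we have $np+(N-n)(1-p)\ge\min(n,N-n)$. Integrating $\dot Z_0+\dot Z_1$ therefore gives

$$(1-2\varepsilon\beta)\,M\le\beta\,(S^*+N). \tag{7}$$

For references of small amplitude we integrate $\dot Z_1$ alone. By (6), $\int p\,dt\ge Y(T)-\beta$, so $\int np\,dt\ge n_1Y(T)-\beta N$. Also $K\ge-\beta n_2(1-y)$. Thus

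$$(n_1-\varepsilon\beta n_2)\,Y(T)\le\tfrac12\beta\,(S^*+4N). \tag{8}$$

Finally, let $t_j$ be the switching instants and $\delta n_j$ the corresponding jumps of $n$. By (6),

$$J\le\tfrac12\beta S^*+\sum_j v(t_j)\,\delta n_j. \tag{9}$$

The last sum is at most $\beta V/2$, so (5) yields

$$(1-\varepsilon\beta)\,W\le\tfrac12\beta\,(S^*+V+N). \tag{10}$$

## 4 SWITCHING UNDER SETPOINT CONTROL

Now consider a setpoint schedule, with $S$ switchings and $F$ exchanges. We measure how far the ON loads are from being the hottest ones by

$$U=\sum_{k\le n}\theta_{(k)}-\sum_i m_i\theta_i .$$

After common terms are cancelled, $U$ is a sum of at most $\min(n,N-n)$ temperature differences, each in $[0,1]$. Thus $0\le U\le N/2$. By (P1), each exchange lowers $U$ by at least 1. By (P2), an unpaired switching never raises it. Exchanges must therefore be paid for by the growth of $U$ between switchings, however quickly the reference varies.

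Let $\rho_k\in\{0,1\}$ be the state of the $k$-th hottest load. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Hence $\dot x_{(k)}=-\varepsilon x_{(k)}+y-\rho_k$ almost everywhere, regardless of ties. It follows that

$$\dot U=-\varepsilon U+\sum_{k\le n}(1-\rho_k),$$

and so

$$F\le\tfrac12N+\int_0^T\sum_{k\le n}(1-\rho_k)\,dt. \tag{11}$$

The integrand counts the OFF loads among the $n$ hottest, so it is at most $\min(n,N-n)$. By (2),

$$S\le V+2M+N. \tag{12}$$

For references of small amplitude, put $X=\sum_{k\le n_2}x_{(k)}$. By (4), $0\le X\le\min\{N/4,\;n_2(1-y)\}$. Moreover,

$$\sum_{k\le n}(1-\rho_k)\le\sum_{k\le n_2}(1-\rho_k)=\dot X+\varepsilon X+n_2(1-y).$$

Substituting in (11) gives

$$S\le V+2(1+\varepsilon)\,n_2Y(T)+\tfrac32N. \tag{13}$$

Lastly, (P1) and $|x_i|\le1$ give $J\ge F-V$. Applying (5) with $\beta=1$, we obtain

$$S\le3V+2(1+\varepsilon)W+N. \tag{14}$$

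Each of these upper bounds contains the same integral as one of the lower bounds of Section 3. Eliminating the integrals gives the main result.

**Theorem 1.** *Consider identical loads obeying (1). Let $\beta\ge1$ and $2\varepsilon\beta<1$, and put*

$$\kappa=\frac{\beta(1+\varepsilon)}{1-2\varepsilon\beta}.$$

*Suppose that a setpoint schedule with $S$ switchings and a schedule of width $\beta$ with $S^*$ switchings track the same reference. Their initial temperatures may differ. Then*

$$S\le(1+2\kappa)(S^*+N), \tag{15}$$

$$S\le\Big(1+\kappa\,\frac{n_2}{n_1}\Big)(S^*+4N)\qquad\text{if }n_1\ge1, \tag{16}$$

$$S\le\kappa(S^*+V+N)+3V+N. \tag{17}$$

*Proof.* Inequality (15) follows from (7), (12) and $V\le S^*$. It implies (16) when $n_2>2n_1$. When $n_2\le2n_1$, the left side of (8) is at least $(1-2\varepsilon\beta)n_1Y(T)$, and (16) follows from (13). Inequality (17) follows from (10) and (14). ∎

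For equal widths, $\beta=1$, we have $\kappa=1+O(\varepsilon)$, and $\varepsilon=0.022$ gives $\kappa\approx1.07$. The three inequalities then give the factors 3, 2 and 1 of the abstract.

The bounds also determine the optimum itself within a constant factor, directly from the reference. For initial states as in the construction of Section 2.2, the least switching count $S_{\min}$ among schedules of width 1 satisfies

$$\max\{V,\;(1-2\varepsilon)M-N\}\le S_{\min}\le V+2M+N.$$

## 5 WORST-CASE REFERENCES

A controller with foresight can make each exchange coincide with switchings that the reference demands anyway. The following examples deny this saving to the setpoint schedule. Each has an arbitrary number $q$ of rounds, and the two schedules being compared start from the same state.

### 5.1 A reference that varies by one load

Fix $0<\varepsilon<\frac12$ and $N=2k$. Consider first an ideal motion of two groups of $k$ loads, one ON and one OFF, all starting at the same temperature. Let $g$ be the temperature of the OFF group minus that of the ON group. Then $\dot g=1-\varepsilon g$, and exchanging the groups reverses the sign of $g$. The time taken for $g$ to rise from $a$ to $b$ is

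$$\tau(a,b)=\int_a^b\frac{dg}{1-\varepsilon g}.$$

If the groups are exchanged whenever $g=1$, the exchanges occur at times $\tau(0,1)+j\tau(-1,1)$, $j\ge0$. They are followed by the windows

$$I_j=\big(\tau(0,1)+j\tau(-1,1),\;(j+1)\tau(-1,1)\big),$$

in which $-1<g<0$.

Choose $s_0\in I_0$. Then choose $\gamma<1$ so close to 1 that $s_j=s_0+j\tau(-\gamma,\gamma)$ lies in $I_j$ for $0\le j<q$, and

$$\tau(0,\gamma)<s_0<\tau(0,\gamma)+\tau(-\gamma,\gamma). \tag{18}$$

Let $\eta>0$ be small. The reference equals $k$, except for $k$ separate pulses to $k+1$ inside each interval $[s_j,s_j+\eta]$. Take $T=s_{q-1}+\eta$, so that $V=qN$. The initial temperatures may be any values within $\eta$ of one another.

*The competing schedule.* By (18) and continuity, some $a\in(0,\gamma)$ satisfies $\tau(0,a)+\tau(-a,\gamma)=s_0$. Exchange the groups once, at time $\tau(0,a)$. If they were then exchanged at each $s_j$, the ideal gap would stay in $[-\gamma,\gamma]$.

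We let the pulses perform these later exchanges. Each rising edge turns on one member of the OFF group, and each falling edge turns off one member of the ON group. Every temperature stays within $(q+1)\eta$ of its ideal value, so the schedule has width 1 for small $\eta$. Its count is $S^*=N+V=(q+1)N$.

*Setpoint schedules.* We claim that every setpoint schedule exchanges the two groups once before each burst of pulses, and makes no other exchanges. We argue by induction over the $q$ rounds. Suppose that, as $\eta\to0$, each group has diameter $o(1)$ and the gap is within $o(1)$ of the ideal motion that exchanges at $g=1$.

By (P1), no exchange occurs until the gap is $1-o(1)$. From then on, the two groups contain equal numbers of unexchanged loads. The difference across any unexchanged pair grows at rate at least $1-\varepsilon$ and cannot exceed 1. All $k$ pairs are therefore exchanged within time $o(1)$.

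No load switches twice in that time. A load just turned on is within $o(1)$ of the hottest load, and one just turned off is within $o(1)$ of the coldest, so (P1) forbids it.

At the following burst we have $-1<g<0$, so no exchange is possible. Each rising edge turns on a member of the colder group. That load is then the coldest ON load, and the falling edge turns it off again. The burst changes temperatures by $O(\eta)$ and leaves the groups intact, which completes the induction. Thus $S=V+qN=2qN$.

### 5.2 A reference of large amplitude

Fix $\beta>1$, and begin with $N=3$ and $\varepsilon=0$. Only temperature differences matter. We say that a state has *type* $(a,b)$ if, up to relabeling and a common shift, its temperatures are $(a,0,-b)$ and its states are (ON, OFF, OFF). We give the same type to its mirror image under $\theta\mapsto-\theta$, $m\mapsto1-m$, which preserves (3) and the thermostat rules.

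Start from type $(a,b)$, with $a>0$, $a+b<1$ and $b>\eta>0$. While $n=1$, a setpoint schedule must exchange loads 1 and 2 at time $1+a$. A further time $\eta$ later, the temperatures are $(-1,-\eta,-b)$ and only load 2 is ON.

At that moment let the reference step to 2. The hottest OFF load, load 3, turns on, and the new state has type $(1-b,\;b-\eta)$. This round has cost three switchings.

Take the initial type $(\eta,1-2\eta)$, with $(q+2)\eta<1$. Round $j=0,\dots,q-1$ then starts from type $\big((j+1)\eta,\;1-(j+2)\eta\big)$ and lasts $1+(j+2)\eta$. These durations define a reference that alternates between 1 and 2, and for it $S=3q$.

The competing schedule switches only at the steps. It cycles through the ON sets

$$\{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \{3\},\ \{3,1\},$$

so $S^*=q$. In the limit $\eta=0$, its temperatures move along straight segments through

$$(0,0,-1),\qquad(-1,0,-1),\qquad(-2,-1,-1).$$

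The last point is a shifted cyclic relabeling of the first, so the width is 1 throughout. We can therefore fix $\eta>0$ so that all temperature differences stay strictly below $\beta$.

In the setpoint schedule, each exchange occurs at a transversal threshold crossing, strictly between two steps. All the comparisons that select a load are strict. By continuous dependence, both switching sequences and the width bound persist for all sufficiently small $\varepsilon>0$. Replacing every load by $N/3$ copies extends the example to every $N$ divisible by 3.

### 5.3 Arbitrary causal controllers

Fix $\beta>1$, $0<\varepsilon<\frac12$ and $N\ge2$. Consider any deterministic causal controller that tracks exactly with width 1. It may address loads individually.

Each round begins with $n=1$. If the reference stays constant, the controller must eventually make an exchange, since otherwise some temperature difference tends to $1/\varepsilon>1$. Let $t'$ be the time of its first exchange. Set $n=0$ on $[t'+\eta,t'+2\eta)$, and start the next round at $t'+2\eta$. By causality the exchange at $t'$ still occurs, so the round costs at least four switchings.

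The competing schedule starts each round with the same ON load as the controller and keeps it on until $t'+\eta$. It makes two switchings per round. The two schedules differ for a total time of at most $q\eta$, so the competing one has width $1+2q\eta$, which is at most $\beta$ for small $\eta$.

The three constructions prove the following.

**Theorem 2.** *For identical loads obeying (1) and every $q\ge1$, there are references and common initial states with these properties.*

*(a) Let $0<\varepsilon<\frac12$ and $N=2k$. For a reference with values in $\{k,k+1\}$, every setpoint schedule makes $2qN$ switchings, while a schedule of width 1 makes $(q+1)N$.*

*(b) Let $\beta>1$, let $N$ be divisible by 3, and let $\varepsilon$ be sufficiently small in terms of $q$ and $\beta$. For a reference with values in $\{N/3,2N/3\}$, every setpoint schedule makes $qN$ switchings, while a schedule of width $\beta$ makes $qN/3$.*

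*(c) Let $\beta>1$, $0<\varepsilon<\frac12$ and $N\ge2$. Every deterministic causal controller that tracks exactly with width 1 makes at least $4q$ switchings on some reference with values in $\{0,1\}$, while a schedule of width $\beta$ makes $2q$.*

Since $q$ is arbitrary, additive terms proportional to $N$ cannot absorb these gaps. Part (a) matches (16) at equal widths, as $\varepsilon\to0$ and $N\to\infty$. Part (b) matches (15) as $\varepsilon\to0$ and then $\beta\downarrow1$.

## 6 TRACKING ERROR AND HETEROGENEITY

### 6.1 Tracking error

A regulator such as that of [1] tracks only approximately. Inequality (17) extends to this case. Let $r$ be a real-valued reference with total variation $V_r$. Suppose that the ON counts $n$ and $n^*$ of the two schedules both stay within $\sigma N$ of $r$, and put $\tilde V=V_r+2\sigma N$.

Write $n=r+(n-r)$ and sum the second part by parts. For any function $f$ with total variation $\mathrm{TV}(f)$, this gives

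$$\Big|\sum_j f(t_j)\,\delta n_j\Big|\le\tilde V\sup|f|+\sigma N\,\mathrm{TV}(f). \tag{19}$$

The same bound holds for $n^*$.

For the setpoint schedule, (T2) gives $J\ge S/2+\sum_j(u-\mu)(t_j)\,\delta n_j$. If $0<n<N$, then (T1) and $|x_i|\le1$ give $|u-\mu|\le\frac32$. With $L=\mathrm{TV}(u-\mu)$, inequalities (5) and (19) yield

$$S\le2(1+\varepsilon)W+3\tilde V+N+2\sigma NL.$$

For the competing schedule, (6) gives $|\dot v|\le1$. Hence (5), (9) and (19) yield

$$(1-\varepsilon\beta)W^*\le\tfrac12\beta(S^*+\tilde V+N)+\sigma NT,$$

where $W^*$ is computed from $n^*$. The function $n\mapsto n(1-n/N)$ is 1-Lipschitz, so $W\le W^*+2\sigma NT$. Combining these three inequalities proves the next result.

**Theorem 3.** *Consider identical loads, with $\beta$ and $\kappa$ as in Theorem 1. Suppose that a setpoint schedule with $0<n<N$ and a schedule of width $\beta$ both stay within $\sigma N$ of $r$. Then*

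$$S\le\kappa(S^*+\tilde V+N)+3\tilde V+N+\sigma N(6\kappa T+2L).$$

The theorem does not depend on how the setpoint is computed. The design of the regulator enters only through its tracking error $\sigma$ and the variation $L$.

### 6.2 Heterogeneous loads

We return to exact tracking. The loads now share $P$ and $\Delta$, but have their own $C_i$, $R_i$ and constant ambient temperatures. Measuring time in units of $C_{\min}\Delta/P$, we have

$$\dot\theta_i=c_i\big(d_i(\theta_i)-m_i\big),\qquad d_i(\theta)=\varepsilon_i(\theta_{amb,i}-\theta), \tag{20}$$

where $c_i=C_{\min}/C_i\le1$ and $\varepsilon_i=\Delta/(PR_i)\le\varepsilon$. We assume $0\le d_i\le1$ initially, so that each load starts between its ON and OFF equilibria. The dynamics preserve this condition, and it gives $|\dot\theta_i|\le1$.

Properties (P1) and (P2) still hold. So does the tracking construction of Section 2.2, because $U\ge0$ grows at a bounded rate. However, a setpoint schedule need no longer have width 1.

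We compare a setpoint schedule with a schedule of width 1, marked by stars, that has the same reference and initial state. The first step is to show that their temperatures stay close on average. Put $e_i=\theta_i-\theta_i^*$. Then

$$\frac{d}{dt}\sum_i\frac{e_i^2}{2c_i}+\sum_i\varepsilon_ie_i^2=\sum_i e_i(m_i^*-m_i).$$

Since the ON counts agree, we can pair each $i$ having $(m_i,m_i^*)=(0,1)$ with a $j$ having $(m_j,m_j^*)=(1,0)$. By (T1) and the width assumption,

$$e_i-e_j=(\theta_i-\theta_j)+(\theta_j^*-\theta_i^*)\le2.$$

There are at most $N/2$ pairs, so $\sum_i e_i(m_i^*-m_i)\le N$. Integration and the Cauchy–Schwarz inequality give

$$\sum_i|e_i(T)|\le N\sqrt{2T},\qquad\int_0^T\sum_i\varepsilon_i|e_i|\,dt\le NT\sqrt\varepsilon. \tag{21}$$

Next, let $G_i$ be an antiderivative of $1-d_i$, and put $w_i=c_id_i(1-d_i)$. In either state, $m_i\theta_i-G_i(\theta_i)$ has time derivative $-w_i(\theta_i)$. Let $H$ be the sum of the temperatures at ON-switchings minus their sum at OFF-switchings. Then

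$$H=\int_0^T\sum_iw_i(\theta_i)\,dt+\Big[\sum_i\big(m_i\theta_i-G_i(\theta_i)\big)\Big]_0^T. \tag{22}$$

Subtract the same identity for $H^*$. The initial terms cancel, and the terminal terms are

$$\sum_i\big(m_ie_i-G_i(\theta_i)+G_i(\theta_i^*)\big)+\sum_i(m_i-m_i^*)\theta_i^*.$$

The first sum is at most $\sum_i|e_i(T)|$, because $0\le G_i'\le1$. The second is at most $N/2$, by the same pairing as before. Since $|w_i'|\le\varepsilon_i$, (21) gives

$$H-H^*\le NT\sqrt\varepsilon+N\sqrt{2T}+\tfrac12N. \tag{23}$$

It remains to relate $H$ and $H^*$ to switching counts. Put $u^*=\theta^*_{(1)}-\frac12$, so that $|\theta_i^*-u^*|\le\frac12$, and let $\chi_k$ be the indicator function of $n\ge k$. Using (P1) and (P2) for the first inequality, we have

$$H\ge F+\sum_k\int\theta_{(k)}\,d\chi_k,\qquad H^*\le\tfrac12S^*+\sum_k\int u^*\,d\chi_k. \tag{24}$$

Only the levels $n_1<k\le n_2$ contribute. Each function $u^*-\theta_{(k)}$ is 2-Lipschitz and starts in $[-\frac12,\frac12]$. Integrating by parts against $\chi_k-\chi_k(T)$ gives

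$$\int(u^*-\theta_{(k)})\,d\chi_k\le2T+\tfrac12.$$

Combining this with (2), (23) and (24) proves our last result.

**Theorem 4.** *Consider loads obeying (20), with $0\le d_i\le1$ initially. Suppose that a setpoint schedule and a schedule of width 1 track the same reference from the same state, and put $\alpha=(n_2-n_1)/N$. Then*

$$S\le S^*+V+\big(4\alpha+2\sqrt\varepsilon\big)NT+2N\big(1+\sqrt{2T}\big).$$

Here $S^*+V\le2S^*$. To compare the remaining terms with $S^*$, suppose that the competing schedule keeps all temperatures in a fixed interval of length $B$, on which $w_i\ge w_0>0$. Equations (22) and (24) and integration by parts give

$$\tfrac12S^*\ge w_0NT+\Big[\sum_i\big(m_i^*(\theta_i^*-u^*)-G_i(\theta_i^*)\big)\Big]_0^T+\int n\,du^*.$$

The bracket is at least $-N-NB$. Writing $n=n_1+(n-n_1)$ shows that the last integral is at least $-NB-\alpha NT$. Hence

$$\tfrac12S^*\ge(w_0-\alpha)NT-(2B+1)N.$$

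For fixed $w_0$ and $B$, it follows that $S\le(2+o(1))S^*$ as $\alpha,\varepsilon\to0$ and $T\to\infty$.

## 7 CONCLUSION

We have bounded how far the switching count of the common-setpoint architecture of [1] can be reduced. For identical noise-free loads with a small deadband, exact tracking and equal temperature spread, individual addressing and perfect foresight together save at most a factor of about three. For references of small amplitude they save at most a factor of about two, and that factor is attained. For slowly varying references they save almost nothing. The bound of two extends asymptotically to heterogeneous loads of equal rated power, although setpoint control may then allow a larger temperature spread.

The example attaining three gives the competing controller a slightly wider band. At exactly equal widths, we have shown only that the worst ratio for large references lies between 2 and $3+O(\varepsilon)$. The examples against setpoint control start from clustered populations, and all our bounds concern total switching counts rather than individual dwell times. Noise and compressor lockout remain to be treated.
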